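# Sparse Blind Deconvolution Below the Product of the Sparsity Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Blind deconvolution asks for a kernel and a signal given only their convolution. We consider a spectrally flat, $s_h$-sparse kernel of length $M$ and a signal that is $s_x$-sparse in a Gaussian dictionary with $N$ atoms. Existing guarantees for efficient algorithms in this model require $M\gtrsim s_hs_x$. We prove that a clipped form of thresholded Wirtinger flow, started from a new polynomial-time initialization, converges linearly as soon as

$$M\gtrsim s_h+s_x+\min\{s_hs_x,\ s_h\sqrt N,\ s_x^2,\ N\},$$

up to logarithmic and flatness factors. The nonzero entries may be arbitrarily small. Under Gaussian noise, the iterates reach the minimax error up to a constant factor. We complement the minimum above with a lower bound, matching up to a factor $M^\epsilon$, for polynomial tests of any fixed degree. For kernels with random support, we show that the minimum can be lowered to $\min\{s_h^2,s_x^2,N\}$, again up to $M^\epsilon$.

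## 1 Introduction

### 1.1 Motivation

A message sent through a multipath channel and an image taken by a moving camera are both observed through an unknown filter. A standard model for such data is the circular convolution

$$f=h\circledast Cx,$$

where the dictionary $C\in\mathbb C^{M\times N}$ is known, the kernel $h$ is $s_h$-sparse, and the coefficient vector $x$ is $s_x$-sparse. Neither support is known.

The pair $(h,x)$ has about $s_h+s_x$ free parameters, but the efficient algorithms with proofs use about $s_hs_x$ measurements. This paper studies when that product can be avoided.

### 1.2 Related Work

**Subspace priors.** With known supports, nearly linearly many measurements suffice for convex lifting [1], regularized gradient descent [17] and plain gradient descent [18]. Optimal or nearly optimal noise bounds in that setting appear in [6, 19].

**Sparsity priors.** The closest work is that of Chen, Lan and Zhao [4], who give a linear convergence theorem for thresholded Wirtinger flow (ThWF). Their theorem displays the condition $M\gtrsim\mu^2(s_h+s_x)\log^9M$, where $\mu$ measures spectral flatness. Its proof starts from exact support recovery, which they obtain when $M\gtrsim s_hs_x\log M$ and every nonzero entry is at least a constant multiple of the root-mean-square nonzero entry. At noise level $\sigma\lesssim(M\log M)^{-1/2}$, their bound on the limiting squared error is $O(M\sigma^2)$.

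Flinth, Roth and Wunder [7] need no flatness or amplitude condition, but also require $M\gtrsim s_hs_x\log N$. Lee, Li, Junge and Bresler [15] reach a nearly linear sample size with two Gaussian dictionaries. They assume a dominant entry in each factor and use a projection that is not known to be efficiently computable.

**Related problems.** Several of our ingredients come from other problems:

- Thresholded Wirtinger flow and weighted covariance matrices are used in sparse phase retrieval [3], as is estimation from a single column of such a matrix [22].
- Deleting diagonal terms from a Gram matrix appears in [8], and thresholded power steps in [16].
- Clipping is related to the truncation in [5] and to the flatness constraints in [15, 17, 19].
- Intersecting shifted copies of an autocorrelation support is due to Jaganathan, Oymak and Hassibi [9, 10].
- Our lower bound uses the low-degree method [13] and a determinant identity of the kind used in [2].

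Similar questions for sparse canonical correlation analysis are studied in [14, 23].

### 1.3 Our Contributions

Write

$$\Lambda=\min\{s_hs_x,\ s_h\sqrt N,\ s_x^2,\ N\}.$$

- **Convergence Below the Product:** For bounded $\mu$, we prove linear convergence from $s_h+s_x+\Lambda$ measurements, up to logarithmic factors and including initialization. When $N=M$, either sparsity level may be nearly $M$ if the other is slightly below $\sqrt M$. The product $s_hs_x$ can thus be nearly $M^{3/2}$, compared with $M$ in [4, 7].
- **Weaker Assumptions:** We remove the minimum-amplitude assumption. The refinement stage needs $(s_h+\mu^2s_x)\log^4(MN)$ measurements, which gives the asymmetric dependence on $\mu$ left open in [4].
- **Minimax Error:** We replace the squared error $M\sigma^2$ by $\sigma^2\big(s_h\log(\mathrm eM/s_h)+s_x\log(\mathrm eN/s_x)\big)$, and show that this order is optimal.
- **A Matching Low-Degree Bound:** If $\Lambda\ge M^{1+\epsilon}$, then for every fixed degree there is a distribution of instances with $\mu\le2$ that polynomials of that degree cannot separate from noise.
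- **Random Supports:** If the kernel taps have random positions and arbitrary values, the term $s_h^2$ can be added to the minimum.

## 2 Technical Overview

The initialization of [4] compares the entries of a matrix $Z$ with mean $hx^\top$. Its signal entries have typical size $(s_hs_x)^{-1/2}$ and its fluctuations have size $M^{-1/2}$, which explains the product. We also use the two Gram matrices of $Z$, each of which reveals one factor by itself. This gives a list of candidate vectors, called seeds. Since $Z$ is uniformly accurate as a bilinear form on sparse vectors, one good seed can be recognized and turned into an estimate of both factors.

When $M\ll s_hs_x$, the errors in the two factors can concentrate on the same few frequencies, so their product is not negligible. We therefore clip both factors in the frequency domain. The resulting iteration contracts at every sparse point near the truth. No support recovery or leave-one-out argument is needed.

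For the lower bound, we convolve several randomly dilated filters whose frequency responses have modulus almost exactly one. The magnitudes of the data then reveal almost nothing about the kernel. Moreover, two independent kernels have inner product about $1/\min(s_h,\sqrt M)$.

**Notation.** Let $L=\log(MN)$. We write $\odot$ for the entrywise product, and omit it between named vectors in the appendices. For $p,q\in\mathbb C^M$, let $\langle p,q\rangle_M=p^{\mathsf H}q/M$, with norm $\|p\|_M$. The $l$-th coordinate vector is $\mathbf 1_l$. The operator $\mathcal T_s$ keeps $s$ entries of largest modulus, and $[p]_\lambda$ projects each entry of $p$ onto the disc of radius $\lambda$. The letters $C,c$ and the symbol $\lesssim$ refer to absolute constants. "With high probability" means with probability $1-O(M^{-10})$.

## 3 Sparse Blind Deconvolution

Let $F_{jl}=\exp(-2\pi\mathrm i\,jl/M)$ for $j,l\in\mathbb Z_M$, so that $\|Fh\|_M=\|h\|$. In the frequency domain, we observe

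$$y=(Fh^\star)\odot(Ax^\star)+e,\qquad e\sim\mathcal{CN}(0,M\sigma^2I).\tag{1}$$

The known matrix $A\in\mathbb C^{M\times N}$ has rows $a_j^\top$. This is the model of [4], with the same $\sigma$, after multiplying the data by $\sqrt M$ and conjugating $x^\star$.

### 3.1 Sparse Spectral Initialization

Put $\xi_j=y_j\bar a_j$ and define

$$Z=\frac1MF^{\mathsf H}\operatorname{diag}(y)\bar A,\qquad W=\frac1MA^{\mathsf H}\operatorname{diag}(|y|^2)A-\|y\|_M^2I,$$

$$G_{ll'}=\frac1{M^2}\sum_{j\ne k}\bar F_{jl}F_{kl'}\,\xi_k^{\mathsf H}\xi_j .$$

The matrices $W$ and $G$ are debiased versions of $Z^\top\bar Z$ and $ZZ^{\mathsf H}$. We pass from one factor to the other by the maps

$$\mathsf h(v)=\mathcal T_{s_h}(Z\bar v),\qquad \mathsf x(u)=\mathcal T_{s_x}(Z^\top\bar u).$$

**Algorithm 1 (Initialization).** Every seed is normalized to unit length, and zero seeds are discarded.

1. The kernel seeds are $\mathbf 1_l$ and $\mathcal T_{s_h}(G\mathbf 1_l)$ for $l\in\mathbb Z_M$.
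2. The signal seeds are $\mathsf x(u)$ for each kernel seed $u$, the vectors $\mathcal T_{s_x}(W\mathbf 1_i)$ for $i\le N$, and $\mathcal T_{s_x}$ of an eigenvector for the largest eigenvalue of $W$.
3. Select a signal seed $v$ that maximizes $\|\mathsf h(v)\|$.
4. Return $h^0=\mathsf h(v)/\|\mathsf h(v)\|$ and $x^0=\mathsf x(h^0)$.

### 3.2 Clipped Thresholded Wirtinger Flow

Fix the clipping level $\lambda=L^{-2}\sqrt{M/s_x}$.

**Algorithm 2 (Clipped ThWF).** Given $(h,x)=(h^k,x^k)$, compute $(h^{k+1},x^{k+1})=(h^+,x^+)$ as follows.

1. Set $p=[Fh]_\lambda$, $q=[Ax]_{8\sqrt L\|x\|}$ and $\Phi=\|x\|^2p-\bar q\odot(p\odot q-y)$.
2. Let $h^+$ be $\mathcal T_{s_h}(M^{-1}F^{\mathsf H}\Phi)$, normalized to unit length.
3. Set $p^+=[Fh^+]_\lambda$ and
$$x^+=\mathcal T_{s_x}\Big(x-M^{-1}A^{\mathsf H}\big(\overline{p^+}\odot(p^+\odot Ax-y)\big)\Big).$$

Apart from clipping and normalization, these are the gradient steps of [4], taken in sequence with step size one. Both algorithms run in polynomial time, and neither uses $\mu$ or $\sigma$.

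## 4 Main Results

Rescaling $y$ only rescales the iterates $x^k$, so we normalize $\|h^\star\|=\|x^\star\|=1$. For $z=(h,x)$ with $\|h\|=1$, define

$$\operatorname{dist}(z,z^\star)=\min_{|\alpha|=1}\big(\|\alpha h-h^\star\|+\|\bar\alpha x-x^\star\|\big).$$

This dominates both the distance used in [4] and $\|hx^\top-h^\star x^{\star\top}\|_F$.

**Assumption 1.** *The entries of $A$ are independent $\mathcal{CN}(0,1)$ variables, independent of $e$.*

**Assumption 2.** *The vectors $h^\star$ and $x^\star$ are fixed, have at most $s_h\le M$ and $s_x\le N$ nonzero entries, and satisfy $\|Fh^\star\|_\infty\le\mu$.*

We measure the noise by

$$\nu=1+M\sigma^2,\qquad \varepsilon_\sigma=\sigma\sqrt{s_h\log(\mathrm eM/s_h)+s_x\log(\mathrm eN/s_x)}.$$

For a sufficiently large absolute constant $C_0$, our conditions are

$$M\ge C_0(s_h+\mu^2s_x)L^4,\qquad \varepsilon_\sigma\le\frac1{C_0L},\tag{2}$$

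$$M\ge C_0\min\big\{\nu s_hs_xL,\ \ \nu s_h\sqrt N L^2,\ \ \mu^2\nu^2s_x^2L^4,\ \ \mu^2\nu^2NL^4\big\}.\tag{3}$$

When $N$ is polynomial in $M$, the conditions used in [4] imply (2) and (3), up to the values of the constants.

**Theorem 1.** *Under Assumptions 1 and 2 and conditions (2) and (3), with high probability Algorithm 1 returns a point with*

$$\operatorname{dist}(z^0,z^\star)\le C\Big(\sqrt{(s_h+\mu^2s_x)L/M}+\varepsilon_\sigma\Big).$$

### 4.1 Noiseless Case

**Theorem 2.** *Under the hypotheses of Theorem 1 with $\sigma=0$, with high probability the iterates of Algorithm 2 started at $z^0$ satisfy*

$$\operatorname{dist}(z^{k+1},z^\star)\le\tfrac12\operatorname{dist}(z^k,z^\star)\qquad\text{for all }k\ge0.$$

The term $\mu^2s_x$ in (2) cannot be removed. If $\mu^2$ divides $M$, a comb with $\mu^2$ equal taps has flatness $\mu$ and only $M/\mu^2$ nonzero frequencies. It therefore provides only that many equations for $x^\star$.

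### 4.2 Noisy Case

**Theorem 3.** *(a) Under the hypotheses of Theorem 1, with high probability*

$$\operatorname{dist}(z^{k+1},z^\star)\le\tfrac12\operatorname{dist}(z^k,z^\star)+C\varepsilon_\sigma\qquad\text{for all }k\ge0.$$

*(b) Suppose that (2) holds with $\mu=2$, that $s_h\ge2$, and that $2\le s_x\le N/8$. For every estimator $\widehat X(A,y)$, some pair satisfying Assumption 2 with $\mu=2$ has $\|\widehat X-h^\star x^{\star\top}\|_F\ge c\varepsilon_\sigma$ with probability at least $1/2$.*

The conditions allow $M\sigma^2\gg1$, so the noise may have much more energy than the clean data.

### 4.3 Low-Degree Lower Bound

Let $\mathbb Q$ be the law under which all entries of $(A,y)$ are independent $\mathcal{CN}(0,1)$. If $s_h+s_x<M$, then under $\mathbb Q$ almost surely no sparse pair explains $y$. Exact recovery is therefore at least as hard as testing against $\mathbb Q$.

**Theorem 4.** *Fix $\epsilon\in(0,1)$ and integers $K,D\ge2$. Let $M$ be a sufficiently large prime, let $N\le M^K$, and suppose $\Lambda\ge M^{1+\epsilon}$. There is a distribution on pairs satisfying Assumption 2 with $\mu=2$ such that the resulting noiseless law $\mathbb P$ of $(A,y)$ obeys*

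$$|\mathbb E_{\mathbb P}\varphi-\mathbb E_{\mathbb Q}\varphi|\le C_{\epsilon,K,D}\,M^{-\epsilon/8}\sqrt{\operatorname{Var}_{\mathbb Q}\varphi}$$

*for every real polynomial $\varphi$ of degree at most $D$ in the real and imaginary parts of $(A,y)$.*

The distribution depends on $D$. The theorem is evidence that all four terms of $\Lambda$ are sharp for worst-case kernels. It is not a lower bound against all polynomial-time algorithms.

### 4.4 Kernels with Random Support

Suppose $M\ge C_0s_h^2L$, and set

$$\widehat R(l)=\frac1M\sum_j\bar F_{jl}|y_j|^2,\qquad m=3\left\lceil\frac{2\log M}{\log(M/(2s_h^2))}\right\rceil.$$

For anchors $l_1,\dots,l_m\in\mathbb Z_M$ and thresholds $\theta_-,\theta_+$, define

$$u_l=\widehat R(l-l_1)\cdot\mathbb I\Big\{\min_{i\le m}|\widehat R(l-l_i)|>\theta_-,\ \ |\widehat R(l-l_1)|\le\theta_+\Big\}.\tag{4}$$

There are at most $M^m(M+1)^2$ such vectors. Add all the vectors $\mathcal T_{s_h}(u)$ to the kernel seeds.

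**Theorem 5.** *Fix any unit vector $c\in\mathbb C^{s_h}$. Let $h^\star=\sum_kc_k\mathbf 1_{t_k}$, where the $t_k$ are uniformly random distinct positions. With probability $1-O(s_h^2L/M)$ over the positions, Theorems 1, 2 and 3(a) hold for the enlarged seed list with (3) replaced by*

$$M\ge C_0\mu^2\nu^2s_h^2L.$$

If $s_h\le M^{1/2-\epsilon}$, then $m=O(1/\epsilon)$ and the running time is polynomial. It is always at most quasipolynomial. By Hoeffding's inequality, these kernels have $\mu\lesssim\sqrt L+|\sum_kc_k|$ with high probability.

## 5 Conclusions and Discussions

We have shown that unbalanced sparse blind deconvolution can be solved efficiently with far fewer than $s_hs_x$ measurements, at the minimax error and without amplitude assumptions. For $s_h\le s_x\le\sqrt N$, our worst-case requirement remains $s_hs_x$, and Theorem 4 suggests that this is unavoidable.

We have not optimized the logarithmic factors or tested the algorithms numerically. We do not know whether clipping is necessary, or whether the term $s_h^2$ in Theorem 5 is sharp. Extending Theorem 4 to logarithmic degree is also open.

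## A Computations

### A.1 Thresholding and Normalization

Let $a^\star$ be an $s$-sparse unit vector and let $\beta\in\mathbb C$. For every vector $a$,

$$\|\mathcal T_sa-\beta a^\star\|\le2\sup_{\|u\|_0\le2s,\ \|u\|\le1}|u^{\mathsf H}(a-\beta a^\star)|\le2\sqrt{2s}\,\|a-\beta a^\star\|_\infty.\tag{5}$$

To see this, let $S$ be the union of the supports of $\mathcal T_sa$ and $a^\star$. Then $\mathcal T_sa$ is a best $s$-sparse approximation of $a_S$. Hence $\|\mathcal T_sa-a_S\|\le\|\beta a^\star-a_S\|$, and the triangle inequality gives (5).

We also use the following elementary fact. If $\beta\neq0$ and $\|a-\beta a^\star\|\le|\beta|/2$, then

$$\frac{|a^{\mathsf H}a^\star|}{\|a\|}\ge\frac12,\qquad\Big\|\frac a{\|a\|}-\frac\beta{|\beta|}a^\star\Big\|\le\frac{2\|a-\beta a^\star\|}{|\beta|}.\tag{6}$$

### A.2 Uniform Bounds

Put $w=Fh^\star$, $g=Ax^\star$ and $\gamma=\sqrt{(s_h+\mu^2s_x)L/M}$. Let $\mathcal U$ and $\mathcal V$ be the sets of $2s_h$-sparse and $2s_x$-sparse vectors in the unit balls of $\mathbb C^M$ and $\mathbb C^N$.

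Condition (2) gives $\lambda\ge2\mu$ and $L\ge\log C_0$. Thus $L\gamma$, $L\varepsilon_\sigma$ and $1/L$ can all be made small by increasing $C_0$. The constants $C$ below depend on neither $C_0$ nor the parameter $\delta$.

**Lemma 6.** *Fix $\delta\in(0,1)$ and assume (2), with $C_0$ large enough in terms of $\delta$. With high probability, the following hold for all $u\in\mathcal U$ and $v,v'\in\mathcal V$.*

- **(U1)** $\|g\|_\infty\le4\sqrt L$, $\ \|g\odot Fu\|_M\le2$, *and* $\|e\odot Fu\|_M\le2\sqrt M\sigma$.
- **(U2)** $Av=b+\zeta$ *for some $b,\zeta$ with* $\|b\|_\infty\le C\sqrt L\|v\|$ *and* $\lambda\|\zeta\|_M\le CL^{-3/2}\|v\|$.
- **(U3)** *For every $s_h$-sparse $h$ with $\|h-h^\star\|\le1$,*
$$\big|\langle Fu,(|g|^2-1)\odot([Fh]_\lambda-w)\rangle_M\big|\le\delta\|h-h^\star\|.$$
- **(U4)** *Both of the following have modulus at most $C\gamma$:*
$$\langle Fu,w\bar g\odot Av\rangle_M-(u^{\mathsf H}h^\star)(x^{\star\mathsf H}v),\qquad\langle Fu,wg\odot\overline{Av}\rangle_M-(u^{\mathsf H}h^\star)(v^{\mathsf H}x^\star).$$
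- **(U5)** $|\langle p\odot Av,e\rangle_M|\le C\varepsilon_\sigma$ *for $p=Fu$ and for $p=[Fu]_\lambda$.*
- **(U6)** $|\langle w\odot Av,w\odot Av'\rangle_M-v^{\mathsf H}v'|\le\delta$.

The proof is in Appendix F, which also states the concentration inequalities used below.

## B Proof of Theorem 1

### B.1 Existence of a Good Seed

Call a kernel seed $u$ *good* if $|u^{\mathsf H}h^\star|\ge1/(30L)$, and a signal seed $v$ *good* if $|v^{\mathsf H}x^\star|\ge1/2$.

**Lemma 7.** *Under (2) and (3), a good seed exists with high probability.*

*Proof.* The $y_j$ are independent $\mathcal{CN}(0,\nu_j)$ variables, where $\nu_j=|w_j|^2+M\sigma^2$. With $\kappa=\mu^2\nu^2$,

$$\frac1M\sum_j\nu_j=\nu,\qquad\max_j\nu_j\le\mu^2\nu,\qquad\frac1M\sum_j\nu_j^2\le\kappa.\tag{7}$$

Choose $l_0$ with $\varrho:=|h^\star_{l_0}|=\|h^\star\|_\infty\ge s_h^{-1/2}$. We treat the terms of (3) in turn.

**The term $\nu s_hs_xL$.** The entry $Z_{l_0i}$ has mean $h^\star_{l_0}x^\star_i$. It is an average of independent variables with subexponential norms $O(\sqrt{\nu_j})$. Since $\mu^2L\le M$, Bernstein's inequality bounds all these deviations by $C\sqrt{\nu L/M}$. By (5),

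$$\|\mathsf x(\mathbf 1_{l_0})-h^\star_{l_0}x^\star\|\le C\sqrt{\nu s_xL/M}\le\varrho/2.$$

By (6), this gives a good signal seed.

**The term $\nu s_h\sqrt NL^2$.** Write $\xi_j=w_jx^\star+\tilde\xi_j$. The $\tilde\xi_j$ are independent and centered, and Wick's formula gives $\mathbb E\tilde\xi_j\tilde\xi_j^{\mathsf H}=\nu_jI$. Expand $G_{ll_0}$ in these vectors.

The constant term differs from $h^\star_l\bar h^\star_{l_0}$ by at most $M^{-2}\sum_j|w_j|^2=1/M$. One linear term is

$$\frac1M\sum_j\bar F_{jl}\Big(\bar h^\star_{l_0}-\frac{F_{jl_0}\bar w_j}M\Big)x^{\star\mathsf H}\tilde\xi_j.$$

The other is its conjugate with $l$ and $l_0$ exchanged. Since $|w_j|\le M\varrho$, each has standard deviation at most $2\varrho\sqrt{\nu/M}$.

In the quadratic term, the summands with $j<k$ are orthogonal, as are those with $j>k$. Since $\mathbb E|\tilde\xi_k^{\mathsf H}\tilde\xi_j|^2=N\nu_j\nu_k$, its standard deviation is at most $2\nu\sqrt N/M$.

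The linear and quadratic terms are Gaussian polynomials of degrees two and four. Hypercontractivity, a union bound over $l$, and (5) give

$$\|\mathcal T_{s_h}(G\mathbf 1_{l_0})-\bar h^\star_{l_0}h^\star\|\le C\varrho\Big(L\sqrt{\frac{\nu s_h}M}+\frac{L^2\nu s_h\sqrt N}M\Big)\le\frac\varrho2.$$

This gives a good kernel seed.

**The last two terms.** In both cases $M\ge C_0\kappa L^4$. The degree-four polynomial

$$\beta=\frac1M\sum_j|y_j|^2(|g_j|^2-1)$$

has mean $1$ and variance $O(\kappa/M)$. Thus, with high probability, $\beta\ge1/2$, and $|y_j|^2\le16L\nu_j$ and $|g_j|^2\le16L$ for all $j$. Condition on such a pair $(g,e)$.

Fix a unit vector $v$ and let $\tau=x^{\star\mathsf H}v$. Then $Av=\tau g+\sqrt{1-|\tau|^2}\,g'$, where $g'$ is standard Gaussian and independent of $(g,e)$. Consequently,

$$v^{\mathsf H}Wv-\beta|\tau|^2=\frac1M\sum_j|y_j|^2\Big((1-|\tau|^2)(|g'_j|^2-1)+2\sqrt{1-|\tau|^2}\operatorname{Re}(\bar\tau\bar g_jg'_j)\Big).$$

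For $1\le t\le M/\kappa$, Bernstein's inequality, the Gaussian tail bound and (7) bound this by $C\sqrt{\kappa L^3t/M}$ in modulus, with probability $1-O(\mathrm e^{-t})$.

Suppose $M\ge C_0\kappa s_x^2L^4$. Take $t=15L$ and apply the bound to the vectors $\mathbf 1_i$, $(\mathbf 1_i+\mathbf 1_{i'})/\sqrt2$ and $(\mathbf 1_i+\mathrm i\mathbf 1_{i'})/\sqrt2$. By polarization, every entry of $W-\beta x^\star x^{\star\mathsf H}$ is $O(L^2\sqrt{\kappa/M})$. For an index $i$ with $|x_i^\star|\ge s_x^{-1/2}$, (5) gives

$$\|\mathcal T_{s_x}(W\mathbf 1_i)-\beta\bar x_i^\star x^\star\|\le\beta|x_i^\star|/2.$$

This seed is good.

Suppose instead that $M\ge C_0\kappa NL^4$. Take $t=15NL$ and a $1/4$-net of the sphere with at most $9^{2N}$ points. We obtain $\|W-\beta x^\star x^{\star\mathsf H}\|\le1/128$. A top unit eigenvector $v$ then satisfies $|v^{\mathsf H}x^\star|^2\ge1-1/32$, so it lies within $1/4$ of a unimodular multiple of $x^\star$. By (5) and (6), thresholding it gives a good seed. ∎

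### B.2 Closeness to Ground Truth

Work on the event of Lemma 6. Since $u^{\mathsf H}Z\bar v=\langle Fu\odot Av,y\rangle_M$, (U4) and (U5) give

$$|u^{\mathsf H}(Z-h^\star x^{\star\top})\bar v|\le C(\gamma+\varepsilon_\sigma)\qquad(u\in\mathcal U,\ v\in\mathcal V).$$

By (5), there is $\gamma'=C(\gamma+\varepsilon_\sigma)\le1/(60L)$ such that, for all these $u$ and $v$,

$$\|\mathsf h(v)-(v^{\mathsf H}x^\star)h^\star\|\le\gamma',\qquad\|\mathsf x(u)-(u^{\mathsf H}h^\star)x^\star\|\le\gamma'.\tag{8}$$

By (6) and (8), a good kernel seed produces a good signal seed. Moreover, the score $\|\mathsf h(v)\|$ is within $\gamma'$ of $|v^{\mathsf H}x^\star|$. The selected seed therefore has $|v^{\mathsf H}x^\star|\ge1/2-2\gamma'\ge1/4$.

Now (6) gives $\|\alpha h^0-h^\star\|\le8\gamma'$ for some $|\alpha|=1$, and (8) gives $\|\bar\alpha x^0-x^\star\|\le9\gamma'$. This proves Theorem 1. The argument applies to any list of sparse seeds that contains a good one. ∎

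## C Proof of Theorems 2 and 3

We choose a small absolute constant $\delta$, then a small $c_0$, and finally a large $C_0$. Work on the event of Lemma 6.

Let $(h,x)$ be a sparse pair with $\|h\|=1$ and $r=\operatorname{dist}(z,z^\star)\le c_0/L$. Each update commutes with $(h,x)\mapsto(\alpha h,\bar\alpha x)$ for $|\alpha|=1$. We may therefore assume that $\alpha=1$ attains the distance.

### C.1 The Kernel Step

Let $\Delta=x-x^\star$. By (U2),

$$A\Delta=b+\zeta,\qquad\|b\|_\infty\le C\sqrt L\,r\le\sqrt L,\qquad\lambda\|\zeta\|_M\le CL^{-3/2}r.$$

The clipping level for $q$ lies between $7\sqrt L$ and $9\sqrt L$, while $\|g+b\|_\infty\le5\sqrt L$. Since clipping is $1$-Lipschitz,

$$q=g+b+\zeta',\qquad|\zeta'_j|\le\min\{|\zeta_j|,\,14\sqrt L\}.$$

Put $d=p-w$ and $d'=q-g=b+\zeta'$. Since $[w]_\lambda=w$, we have $\|d\|_M\le r$ and $\|d\|_\infty\le2\lambda$. Also $\|p\|_M\le1$.

Substituting $pq-y=dg+pd'-e$ into the definition of $\Phi$ yields

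$$\Phi=\|x\|^2w-w\bar g\odot A\Delta+(1-|g|^2)d+\bar qe+\Psi,\tag{9}$$

where

$$\Psi=(\|x\|^2-1)d-w\bar g(\zeta'-\zeta)-2d\operatorname{Re}(\bar gd')-p|d'|^2.$$

In the norm $\|\cdot\|_M$, the four terms of $\Psi$ are bounded respectively by

$$3r^2,\qquad8\sqrt L\,\lambda\|\zeta\|_M,\qquad8\sqrt L\big(r\|b\|_\infty+2\lambda\|\zeta\|_M\big),\qquad2\|b\|_\infty^2+28\sqrt L\,\lambda\|\zeta\|_M.$$

Hence $\|\Psi\|_M\le C(Lr+1/L)r\le\delta r$.

For the noise term, write $q=Ax+\zeta'-\zeta$. For $u\in\mathcal U$, (U5) and (U1) give

$$|\langle Fu,\bar qe\rangle_M|\le C\varepsilon_\sigma+4\sqrt M\sigma\|\zeta\|_M\le C\varepsilon_\sigma+C\sigma\sqrt{s_xL}\,r\le C\varepsilon_\sigma.$$

Apply (U4) and (U3) to the second and third terms of (9). With $\beta=\|x\|^2-x^{\star\mathsf H}\Delta$, we get

$$\sup_{u\in\mathcal U}\big|u^{\mathsf H}(M^{-1}F^{\mathsf H}\Phi-\beta h^\star)\big|\le C(\delta r+\varepsilon_\sigma).$$

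Since $|\beta-1|\le4r$, (5) and (6) show that $h^+$ is well defined and that

$$r_h:=\Big\|h^+-\frac\beta{|\beta|}h^\star\Big\|\le C(\delta r+\varepsilon_\sigma).\tag{10}$$

### C.2 The Signal Step

Multiply $h^+$ by $\bar\beta/|\beta|$, and multiply $x$ and $x^+$ by $\beta/|\beta|$. Now $\|h^+-h^\star\|=r_h\le C/L$, and the new error $\Delta=x-x^\star$ satisfies $\|\Delta\|\le Cr$.

Put $d^+=p^+-w$. Entrywise, $|d^+|\le\min\{2\lambda,|F(h^+-h^\star)|\}$. Hence (U1) and (U2) give, for $v\in\mathcal V$,

$$\|d^+g\|_M\le2r_h,\qquad\|d^+\odot Av\|_M\le C(\sqrt L\,r_h+L^{-3/2})\le\delta.\tag{11}$$

Let $\tilde x$ be the update before thresholding. Since $p^+\odot Ax-y=p^+\odot A\Delta+d^+g-e$,

$$\begin{aligned}v^{\mathsf H}(\tilde x-x^\star)={}&\big(v^{\mathsf H}\Delta-\langle p^+\odot Av,\,p^+\odot A\Delta\rangle_M\big)\\&-\langle p^+\odot Av,\,d^+g\rangle_M+\langle p^+\odot Av,\,e\rangle_M.\end{aligned}$$

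By (U6), $\|w\odot Av\|_M\le2$. Writing $p^+=w+d^+$ and using (U6) and (11), we bound the first term by $6\delta\|\Delta\|$ and the second by $6r_h$. By (U5), the third is at most $C\varepsilon_\sigma$. Thus (5) and (10) give

$$\|x^+-x^\star\|\le C(\delta r+\varepsilon_\sigma).\tag{12}$$

### C.3 Error Contraction

By (10) and (12), $\operatorname{dist}(z^+,z^\star)\le C_1(\delta r+\varepsilon_\sigma)$ for an absolute constant $C_1\ge1$. Fix $\delta=1/(2C_1)$. For large $C_0$, the new distance is again at most $c_0/L$, and Theorem 1 places $z^0$ within this radius. Induction proves Theorem 3(a). Setting $\sigma=0$ proves Theorem 2. ∎

### C.4 Minimax Lower Bound

Assume $\sigma>0$. Let $(s,n)$ be whichever of $(s_h,M)$ and $(s_x,N)$ maximizes $J=s\log(\mathrm en/s)$. Then $J\ge\log M$ and $\varepsilon_\sigma^2\le2\sigma^2J$.

The sparse Varshamov–Gilbert lemma [20] provides $\exp(cJ)$ subsets of size $s-1$ of the last $n-1$ coordinates, with pairwise symmetric differences of size at least $(s-1)/2$. On each subset, place a unit vector $u$ with entries $\pm(s-1)^{-1/2}$. In the kernel case, Hoeffding's inequality lets us choose the signs so that $\|Fu\|_\infty\le C\sqrt L$.

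Let $\tau=c'\varepsilon_\sigma$. Take the chosen factor to be $(\sqrt{1-\tau^2},\tau u)$, and the other factor to be a fixed coordinate vector. By (2), all these pairs have flatness at most $2$. Their matrices $X=hx^\top$ have pairwise Frobenius distances between $\tau/\sqrt2$ and $2\tau$.

The Kullback–Leibler divergence between two of the resulting laws of $(A,y)$ equals

$$\|X-X'\|_F^2/\sigma^2\le8c'^2J.$$

For small $c'$, Fano's inequality proves Theorem 3(b). ∎

## D Proof of Theorem 4

In this appendix, constants may depend on $\epsilon$, $K$ and $D$. Set

$$s=\min(s_h,\sqrt M),\qquad\tilde s=\min(s_x,\sqrt N),\qquad\eta=\epsilon/8.$$

Since $\Lambda=\tilde s\min(\tilde s,s_h)\ge M^{1+\epsilon}$, we have $s\tilde s\ge M^{1+\epsilon/2}$.

### D.1 The Distribution

Give $x^\star$ a uniformly random support of size $s_x$, entries of modulus $s_x^{-1/2}$, and independent uniform phases. The kernel is independent of $x^\star$. If $s\le M^{\epsilon/4}$, take $h^\star=\mathbf 1_0$ and $w=Fh^\star$.

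Otherwise, let $\ell=\lceil D/\eta\rceil$, and let $n$ be the largest even integer with $n^\ell\le sM^{-\eta}$. Then $n^\ell\asymp sM^{-\eta}$. Fix a smooth real function $\chi$ that equals $1$ on $[0,1]$ and is supported in $(-1/2,3/2)$.

For $k\le\ell$, draw independent uniform phases $\phi_{k,b}\in[0,2\pi)$, indexed by $b\in\mathbb Z_n$, and an independent uniform $t_k\in\mathbb Z_M$. Define

$$\psi_k(\theta)=\exp\Big(\mathrm i\sum_{b\in\mathbb Z}\phi_{k,\,b\bmod n}\,\chi(n\theta-b)\Big),\qquad w_j=\prod_{k\le\ell}\psi_k(jt_k/M).$$

Each $\psi_k$ is $1$-periodic and unimodular, and its $r$-th derivative is $O_r(n^r)$. Its Fourier coefficient at $a\ne0$ is therefore $O_r((n/|a|)^r)$.

Truncate each Fourier series to $|a|\le(s^{1/\ell}-1)/2$. This cutoff has order $nM^{\eta/\ell}$, so the uniform error is $O_J(M^{-J})$ for every fixed $J$. The product of the truncated series is the Fourier transform of a vector with at most $s$ nonzero entries. Let $h^\star$ be that vector, normalized. Then

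$$\|Fh^\star-w\|_\infty=O_J(M^{-J})\quad\text{for every fixed }J.\tag{13}$$

In particular, $\|Fh^\star\|_\infty\le2$ for large $M$.

### D.2 Reduction to Overlaps

Let $\mathrm{He}_\alpha$ be the orthonormal Hermite polynomials for $\mathbb Q$. By Cauchy–Schwarz, it suffices to prove

$$V:=\sum_{1\le|\alpha|\le D}(\mathbb E_{\mathbb P}\mathrm{He}_\alpha)^2\lesssim M^{-\epsilon/4}.$$

The sum has $M^{O(1)}$ terms. By (13), replacing $Fh^\star$ by $w$ changes each expectation by $O_J(M^{-J})$. We may therefore assume $y=w\odot Ax^\star$.

Given $(w,x^\star)$, the data are circular Gaussian with covariance $I+\Sigma$. Because $|w_j|=1$, the matrix $\Sigma$ is block diagonal with blocks

$$\begin{pmatrix}0&w_jx^{\star\top}\\\bar w_j\bar x^\star&0\end{pmatrix}.$$

Let $m_\alpha(\Sigma)$ be the mean of $\mathrm{He}_\alpha$ under this law. The Hermite generating function shows that $m_\alpha$ vanishes for odd $|\alpha|$ and is otherwise homogeneous of degree $|\alpha|/2$.

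Take an independent copy $(w',x')$, with matrix $\Sigma'$. Put $\rho=x^{\star\top}\bar x'$ and $\omega_j=w_j\bar w_j'$. For small $t>0$, apply Parseval's identity to the likelihood ratios of $\mathcal{CN}(0,I+\sqrt t\,\Sigma)$ and $\mathcal{CN}(0,I+\sqrt t\,\Sigma')$. Evaluating the Gaussian integral gives

$$\sum_{k\ge0}t^k\sum_{|\alpha|=2k}m_\alpha(\Sigma)m_\alpha(\Sigma')=\det(I-t\Sigma\Sigma')^{-1}=\prod_j|1-t\rho\omega_j|^{-2}.$$

The product equals $\exp(\sum_{k\ge1}p_kt^k/k)$, where $p_k=2\operatorname{Re}\sum_j(\rho\omega_j)^k$. Set

$$X=|\rho|\Big(\Big|\sum_j\omega_j\Big|+\sqrt M\Big).$$

Then $|p_k|\le2X^k$ for all $k\ge1$. Comparing coefficients with $(1-tX)^{-2}$ yields

$$V\le\sum_{1\le k\le D/2}(k+1)\,\mathbb EX^k.\tag{14}$$

### D.3 Moments of the Overlaps

**Signals.** The size of the intersection of the two supports has $k$-th factorial moment at most $(s_x^2/N)^k$. Khintchine's inequality for the phases gives

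$$(\mathbb E|\rho|^{2D})^{1/(2D)}\lesssim s_x^{-1}\sqrt{1+s_x^2/N}\lesssim1/\tilde s.\tag{15}$$

If $s\le M^{\epsilon/4}$, then $X\le2M|\rho|$ and $M/\tilde s\le M^{-\epsilon/4}$, so (14) completes the proof. Assume from now on that $s>M^{\epsilon/4}$.

**Kernels.** Number the factors of $w$ and $w'$ together as $1,\dots,2\ell$. Let $B_k$ be the set of $j\in\mathbb Z_M$ such that $jt_i/M$ is within $1/n$ of an integer for every $i\le k$.

**Lemma 8.** *For $0\le k\le2\ell$, we have $\mathbb E|B_k|^D\lesssim(Mn^{-k})^D$.*

*Proof.* Consider the Fejér kernel

$$\mathcal K(\theta)=\frac{\pi^2\sin^2(\pi n\theta/2)}{n^2\sin^2(\pi\theta)}.$$

It is nonnegative, and it is at least $1$ within distance $1/n$ of an integer. Its Fourier coefficients are nonnegative, vanish for $|a|\ge n/2$, and sum to $\pi^2/4$. Its mean is $\pi^2/(2n)$.

Condition on $B_k$, and let $Y=\sum_{j\in B_k\setminus\{0\}}\mathcal K(jt_{k+1}/M)$. Then $|B_{k+1}|\le1+Y$ and $0\le Y\lesssim|B_k|$. Since $M$ is prime, $\mathbb EY\lesssim|B_k|/n$, and

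$$\operatorname{Var}Y=\sum_{a,a'\ne0}\widehat{\mathcal K}(a)\widehat{\mathcal K}(a')\,\#\{j,j'\in B_k\setminus\{0\}:aj\equiv a'j'\}\lesssim|B_k|.$$

It follows that $\mathbb E|Y-\mathbb EY|^D\lesssim|B_k|^{D-1}$. Removing the conditioning gives

$$\mathbb E|B_{k+1}|^D\lesssim n^{-D}\,\mathbb E|B_k|^D+(\mathbb E|B_k|^D)^{1-1/D}.$$

Finally, $n^D\le M^{\eta/2}$ and $Mn^{-k}\ge Mn^{-2\ell}\ge M^{2\eta}$. Hence $(Mn^{-k})^{D-1}\le(Mn^{-k-1})^D$, and induction from $|B_0|=M$ proves the lemma. ∎

Assign each $j$ to the cell $b(j)\in\mathbb Z_n^{2\ell}$ with coordinates $b_k(j)=\lfloor njt_k/M\rfloor\bmod n$. Two indices in the same cell differ by an element of $B_{2\ell}$. The squares of the cell sizes therefore sum to at most $M|B_{2\ell}|$.

Split $\sum_j\omega_j$ into $2^{2\ell}$ parts according to the parities of the $b_k(j)$. On $[b/n,(b+1)/n)$, the function $\psi_k$ equals $\exp(\mathrm i\phi_{k,b})$ times a unimodular factor involving only $\phi_{k,b-1}$ and $\phi_{k,b+1}$.

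Fix one part. Condition on the $t_k$ and, for each $k$, on the phases of the opposite parity. That part is then a multilinear form

$$\sum_bT_b\prod_{k\le2\ell}\exp(\pm\mathrm i\phi_{k,b_k})$$

in independent uniform phases, where $|T_b|$ is at most the size of cell $b$. Applying the Khintchine and Minkowski inequalities once per factor bounds its $2D$-th absolute moment by $C(\sum_b|T_b|^2)^D$. Lemma 8 now gives

$$\Big(\mathbb E\Big|\sum_j\omega_j\Big|^{2D}\Big)^{1/(2D)}\lesssim Mn^{-\ell}\lesssim M^{1+\eta}/s.$$

Combining this with (15), independence and $\sqrt M\le M/s$, we obtain

$$(\mathbb EX^{2D})^{1/(2D)}\lesssim M^{1+\eta}/(s\tilde s)\le M^{-3\epsilon/8}.$$

Inequality (14) completes the proof. ∎

## E Proof of Theorem 5

By Appendices B.2 and C, it suffices to find a good kernel seed. Write $s=s_h$, order the coefficients so that $|c_1|\ge\dots\ge|c_s|$, and put $\eta=1/100$.

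We have $m\le9L$. If $m|c_1|^2\ge\eta$, then the seed $\mathbf 1_{t_1}$ is good. We therefore assume $m|c_1|^2<\eta$. This implies $s>m$ and $|c_m|^2\ge1/(2s)$.

### E.1 Properties of the Support

We may compute with independent uniform positions, because conditioning on distinctness at most doubles the probability of any event. Let $S=\{t_1,\dots,t_s\}$. We first claim that, with probability at least $1-1/M$,

$$\text{every }l\notin S\text{ has }l-t_i\notin S-S\text{ for some }i\le m.\tag{16}$$

Suppose $l$ violates (16). For each $i\le m$, there is then an equation $l=t_i+t_a-t_b$, and $b\ne i$ because $l\notin S$. Select $m/3$ of these equations, each time taking the smallest $i$ that occurs in no earlier selected equation.

Each selected equation contains a new variable with coefficient $1$ or $2$. For fixed $l$ and fixed choices of the pairs $(a,b)$, the system therefore has probability at most $(2/M)^{m/3}$. A union bound gives $M(2s^2/M)^{m/3}\le1/M$, proving the claim.

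Next, for $i\le m<k$, define the collision weight

$$X_{ki}=\sum_{a\ne b,\ (a,b)\ne(k,i)}|c_ac_b|\;\mathbb I\{t_a-t_b=t_k-t_i\}.$$

Each equation here is nontrivial and has integer coefficients of modulus at most $2$, so it has probability at most $2/M$. Thus $\mathbb EX_{ki}\le2s/M$ and $\Pr(X_{ki}\ne0)\le2s^2/M$. By Markov's inequality, with probability $1-O(ms^2/M)$,

$$\sum_{k>m}X_{k1}\le\eta,\qquad\sum_{k>m}|c_k|^2\,\mathbb I\{X_{ki}\ne0\text{ for some }i\le m\}\le\eta.\tag{17}$$

Fix distinct positions satisfying (16) and (17).

### E.2 The Seed

For $l\ne0$, the mean of $\widehat R(l)$ is $\sum_{t_a-t_b=l}c_a\bar c_b$. By Bernstein's inequality and (7), with high probability all these deviations are at most $C\sqrt{\kappa L/M}\le\eta/s$. In particular,

$$|\widehat R(t_k-t_i)-c_k\bar c_i|\le X_{ki}+\eta/s\qquad(i\le m<k).\tag{18}$$

Take $l_i=t_i$, $\theta_-=\eta/s$ and $\theta_+=2|c_1|^2$ in (4). By (16), the resulting vector $u$ vanishes outside $S$. Each error $E_k=|u_{t_k}-c_k\bar c_1|$ is at most $3|c_1|^2$. We bound $\sum_kE_k^2$ in three parts.

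1. The indices $k\le m$ contribute at most $9m|c_1|^4\le9\eta|c_1|^2$.
2. Suppose $k>m$ fails the lower threshold test. By (18), either some $X_{ki}\ne0$, or $|c_k|^2\le8\eta^2/s$. By (17), these indices contribute at most $(\eta+8\eta^2)|c_1|^2$.
3. Every other $k>m$ has $E_k\le X_{k1}+\eta/s$. If the entry is retained, this is (18). If it fails the upper test, then $E_k=|c_kc_1|\le|\widehat R(t_k-t_1)|-|c_kc_1|$, and (18) applies again. These indices contribute at most $3|c_1|^2\cdot2\eta$.

Adding the three parts gives $\|u-\bar c_1h^\star\|^2\le|c_1|^2/4$. Since $u$ is $s$-sparse, (6) shows that it gives a good seed. ∎

## F Supporting Lemmas

### F.1 Concentration Inequalities

We use the following known results. Complex versions of real inequalities follow by separating real and imaginary parts.

**Bernstein's inequality [21].** For independent centered variables $X_j$ with subexponential norms $K_j$, with probability at least $1-4\mathrm e^{-t}$,

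$$\Big|\sum_jX_j\Big|\le C\Big(\sqrt{t\textstyle\sum_jK_j^2}+t\max_jK_j\Big).$$

**Hypercontractivity [11].** A polynomial $P$ of degree $k\le4$ in Gaussian variables satisfies $|P|\le CL^{k/2}(\mathbb E|P|^2)^{1/2}$ with probability at least $1-\mathrm e^{-15L}$.

**Chevet's inequality with Gaussian concentration [21].** For a bounded set $\mathcal S$, let $r(\mathcal S)=\sup_{a\in\mathcal S}\|a\|$ and $\mathrm w(\mathcal S)=\mathbb E\sup_{a\in\mathcal S}|a^{\mathsf H}\xi|$, where $\xi$ is standard Gaussian. For fixed bounded sets $\mathcal S,\mathcal S'$ and $t\ge1$, with probability at least $1-\mathrm e^{-t}$,

$$\sup_{a\in\mathcal S,\,v\in\mathcal S'}|a^{\mathsf H}Av|\lesssim r(\mathcal S)\mathrm w(\mathcal S')+r(\mathcal S')\mathrm w(\mathcal S)+r(\mathcal S)r(\mathcal S')\sqrt t.$$

**Chaos processes [12, Theorem 3.1].** We apply that theorem to the matrices $\operatorname{diag}(p)/\sqrt M$, together with Dudley's bound. Let $\mathcal P\subset\{p:\|p\|_M\le2\}$ have $\ell_\infty$ covering numbers $\mathcal N(\mathcal P,t)$. Suppose

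$$\theta:=\frac1{\sqrt M}\Big(\int_0^\infty\sqrt{\log\mathcal N(\mathcal P,t)}\,dt+\sqrt L\sup_{p\in\mathcal P}\|p\|_\infty\Big)\le1.$$

Then, with probability at least $1-2\mathrm e^{-15L}$,

$$\sup_{p\in\mathcal P}\big|\|pg\|_M^2-\|p\|_M^2\big|\le C\theta.\tag{19}$$

For $\mathcal P=F\mathcal U$, the entropy integral is at most $C\sqrt{s_h}\log^2M$ [12, Section 4].

We also need a simple width estimate. Let $\xi\in\mathbb C^n$ have centered circular Gaussian coordinates of variance at most $1$, possibly dependent. For $1\le s\le n$,

$$\mathbb E\sup_{\|u\|_0\le2s,\ \|u\|\le1}|u^{\mathsf H}\xi|\le C\sqrt{s\log(\mathrm en/s)}.\tag{20}$$

Indeed, let $S$ be the supremum and $k=\min(2s,n)$. Convexity gives $\exp(S^2/(2k))\le k^{-1}\sum_l\exp(|\xi_l|^2/2)$. The right side has mean at most $2n/k$, and Jensen's inequality gives (20).

### F.2 Proof of Lemma 6

**(U1) and (U3).** The bound on $\|g\|_\infty$ is a union bound. For $\rho\in\{1,1/2,1/4,\dots\}$, define

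$$\phi_\rho(u)=\rho^{-1}\big([w+\rho Fu]_\lambda-w\big),\qquad\mathcal P_\rho=\{Fu+\phi_\rho(u'):u,u'\in\mathcal U\}.$$

We have $\phi_\rho(0)=0$ and $|\phi_\rho(u)-\phi_\rho(u')|\le|F(u-u')|$ entrywise. Hence $\mathcal N(\mathcal P_\rho,2t)\le\mathcal N(F\mathcal U,t)^2$. Every $p\in\mathcal P_\rho$ also has $\|p\|_M\le2$ and $\|p\|_\infty\le2\sqrt{2s_h}$. Thus (19) applies with $\theta\lesssim C_0^{-1/2}$.

Since $\lambda\ge\mu+1$, clipping is inactive when $\rho\le(2s_h)^{-1/2}$. There are therefore only $O(L)$ distinct sets $\mathcal P_\rho$, and (19) holds for all of them with high probability.

These sets contain $F\mathcal U$, which gives $\|g\odot Fu\|_M\le2$. The same argument applies to $e/(\sqrt M\sigma)$ when $\sigma>0$. Polarization, using $\mathrm i\,\mathcal U=\mathcal U$, gives

$$|\langle Fu,(|g|^2-1)\odot\phi_\rho(u')\rangle_M|\le\delta/2.$$

For $h\ne h^\star$, write $h-h^\star=\rho u'$ with $u'\in\mathcal U$ and dyadic $\rho<2\|h-h^\star\|$. Then $[Fh]_\lambda-w=\rho\,\phi_\rho(u')$, which proves (U3).

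**(U2).** The Gaussian operator norm bound and a union bound show that every submatrix of $A$ with $s_x$ rows and at most $2s_x$ columns has norm at most $C\sqrt{s_xL}$. Take $\zeta=\mathcal T_{s_x}(Av)$ and $b=Av-\zeta$. Then $\|\zeta\|\le C\sqrt{s_xL}\|v\|$ and $\|b\|_\infty\le\|\zeta\|/\sqrt{s_x}$. The claim follows from $\lambda\sqrt{s_xL/M}=L^{-3/2}$.

**(U4).** Write $Av=(x^{\star\mathsf H}v)g+A'Pv$, where $P=I-x^\star x^{\star\mathsf H}$ and $A'$ is a standard Gaussian matrix independent of $g$.

By Bernstein's inequality, every entry of $M^{-1}F^{\mathsf H}(w(|g|^2-1))$ is $O(\sqrt{L/M})$. Since $\|u\|_1\le\sqrt{2s_h}$, the first part of $Av$ gives the stated main terms with error $O(\sqrt{s_hL/M})$.

For the second part, condition on $g$ satisfying (U1). Apply Chevet's inequality to $\mathcal S'=P\mathcal V$ and $\mathcal S=\{M^{-1}\bar wg\odot Fu:u\in\mathcal U\}$. By (U1) and (20),

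$$r(\mathcal S)\le\frac{2\mu}{\sqrt M},\qquad\mathrm w(\mathcal S)\lesssim\|wg\|_M\sqrt{\frac{s_hL}M}\lesssim\sqrt{\frac{s_hL}M},\qquad\mathrm w(\mathcal S')\lesssim\sqrt{s_xL}.$$

With $r(\mathcal S')\le1$ and $t=10\log M$, the supremum is $O(\gamma)$. Replacing $g$ by $\bar g$ in $\mathcal S$ handles the second expression.

**(U5).** Condition on $e$ satisfying (U1). Taking $u=\mathbf 1_0$ there gives $\|e\|_M\le2\sqrt M\sigma$. Let $\mathcal S=\{\bar pe/M\}$, with $p$ ranging over either family in (U5). Then $r(\mathcal S)\le2\sigma$.

For $p=Fu$, (20) gives $\mathrm w(\mathcal S)\lesssim\sigma\sqrt{s_h\log(\mathrm eM/s_h)}$. Both families are invariant under unimodular scalars, so their widths are expected suprema of real Gaussian processes. Clipping decreases the variances of the increments. By the Sudakov–Fernique comparison [21], it does not increase the width.

Apply Chevet's inequality with $\mathcal S'=\mathcal V$ and $t=10\log M$. Since $\log M\le s_h\log(\mathrm eM/s_h)$, the resulting bound is $C\varepsilon_\sigma$.

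**(U6).** Fix a unit vector $v$. Since $\sum_j|w_j|^4\le\mu^2M$, Bernstein's inequality gives

$$\Pr\big(\big|\|w\odot Av\|_M^2-1\big|>\delta/2\big)\le4\exp(-c\delta^2M/\mu^2).$$

The unit spheres of all coordinate subspaces of dimension at most $4s_x$ have $1/4$-nets with $\exp(Cs_xL)$ points in total. By (2) and a union bound, the restriction of $M^{-1}A^{\mathsf H}\operatorname{diag}(|w|^2)A-I$ to each such subspace has norm at most $\delta$. This proves (U6). ∎
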